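# Negative Eigenvalues of Graphon Mutual Information Matrices: Bounds and Constructions for Multiplex Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The von Neumann entropy of a graphon mutual information matrix is defined only when the matrix is positive semidefinite, a property known to hold for three layers. We prove that it holds for four layers and can fail for eight. For many layers the failure can be nearly total. We construct multiplex graphs with $d$ layers, each an Erdős–Rényi graph, for which all but $O(\log^2 d)$ eigenvalues are negative, and we prove that $\Omega(\log d)$ eigenvalues are always nonnegative. If all layers have the same constant edge probability $p\in(0,1)$, there is a dichotomy. For $p=1/2$ no eigenvalue is negative. For every other fixed $p$, the negative eigenvalues can total $d^{1/2-o(1)}$ times the trace in absolute value, and the exponent is optimal. For groups of layers of unrestricted size, and for random variables on arbitrary finite alphabets, we obtain the exact orders $\Theta(\log d)$ and $\Theta(\sqrt d)$ in these two problems. Finally, we show that dividing each entry by the smaller of the two entropies can destroy positive semidefiniteness already for three layers.

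## 1 Introduction

This paper studies how far the spectral summary of pairwise dependence in multiplex graphs can be extended. Skeja and Olhede [1] attach to $d$ exchangeable random graphs on a common node set the matrix of their pairwise graphon mutual informations. They rescale it to unit trace and use its von Neumann entropy to measure how interconnected the layers are. This requires nonnegative eigenvalues. They appeal to a theorem of Jakobsen [2] for $d=3$, and advise checking the eigenvalues for larger $d$. We ask for how many layers the check is unnecessary, and how badly it can fail.

Mutual information matrices of random variables were once conjectured to be positive semidefinite. Jakobsen [2] proved this for three variables and disproved it for four. His counterexample contains a variable with four values, so it does not apply to edge indicators. Independent copies of it give $d/4$ negative eigenvalues, whose absolute values total about six percent of the trace. Robertson [3] characterized the $f$-divergences whose mutual information matrices are positive semidefinite for all finite families, and Shannon's is not among them. The existence of negative eigenvalues is therefore known. To our knowledge, the case of four binary variables has not been settled, and neither has the largest possible number or total size of the negative eigenvalues, on any alphabet.

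We first show that graphs allow one more layer than general random variables do. The reason is an information inequality that is special to binary variables. Eight layers, however, can produce a negative eigenvalue. We then place copies of the eight-layer example on different blocks of a graphon, so that all but $O(\log^2d)$ eigenvalues become negative. A packing argument shows that $\Omega(\log d)$ of them must remain nonnegative. A second construction makes the negative part of the spectrum exceed the trace by a factor $d^{1/2-o(1)}$, against an upper bound of $\sqrt d/2$.

These questions also concern the geometry of information distances. Hutter [4] asks which classes of metrics arise as information distances, and shows that a graph metric of diameter three does not. We show that every finite metric with rational distances in $[1,2]$ is a multiple of a Shannon information distance. This makes both of our extremal bounds sharp up to constant factors when layers may be grouped.

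Section 2 fixes the model and notation. Section 3 treats small numbers of layers and corrects a statement of [1] about the normalized matrix. Section 4 contains the extremal results. Section 5 gives two numerical examples, and Section 6 records what remains open. The proofs of the theorems are in the appendices.

## 2 Notation and preliminaries

Logarithms are natural unless a base is shown. We write $\eta(t)=-t\log t$, $h(t)=\eta(t)+\eta(1-t)$ and $[d]=\{1,\dots,d\}$. The symbols $H$ and $I$ denote the entropy and mutual information of finitely valued random variables. The identity matrix is $\mathrm{Id}$, the all-ones matrix is $J$, and $\|\cdot\|_*$ is the trace norm. We abbreviate positive semidefinite to PSD.

### 2.1 Multivariate graph limit model

**Definition 1 (System of graphons).** A *$d$-layer system* is a symmetric measurable map $\mathbf W$ from $[0,1]^2$ to the probability laws on $\{0,1\}^d$. The mean of its $i$th coordinate is the graphon $W^{(i)}$.

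The nodes receive independent uniform labels $\xi_1,\dots,\xi_n$. Given the labels, each pair $a<b$ independently draws its $d$ edge indicators from $\mathbf W(\xi_a,\xi_b)$. This is the model of [1]. We say that the system has *density $p$* if $W^{(i)}\equiv p$ for all $i$. Each layer on its own is then the Erdős–Rényi graph $G(n,p)$.

**Definition 2 (Grouped system).** A *grouped system of size $d$* is defined in the same way, except that each of the $d$ coordinates takes values in an arbitrary finite set.

Writing the symbols in binary identifies a coordinate with a group of layers. Grouped systems are decorated graphons [5], and they include all $d$-layer systems.

### 2.2 Graphon mutual information matrix

For a law $P$ of $(X_1,\dots,X_d)$, let $M(P)_{ij}=I(X_i;X_j)$.

**Definition 3 (Graphon mutual information matrix [1]).** We set
$$
\mathbf I=\iint_{[0,1]^2}M(\mathbf W(x,y))\,dx\,dy .
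$$
When its diagonal is positive, its normalized versions are
$$
\mathbf I^{\mathrm N}_{ij}=\frac{\mathbf I_{ij}}{\min\{\mathbf I_{ii},\mathbf I_{jj}\}},\qquad \mathbf I^{\rho}=\frac1d\,\mathbf I^{\mathrm N}.
$$

We always have $0\le\mathbf I_{ij}\le\min\{\mathbf I_{ii},\mathbf I_{jj}\}$. By the chain rule, any $U,V,T$ satisfy
$$
I(U;T)+I(V;T)-I(U;V)=I(U,V;T)-I(U;V\mid T)\le I(U,V;T)\le H(T). \tag{1}
$$
Hence the *information distance* $D_{ij}=\mathbf I_{ii}+\mathbf I_{jj}-2\mathbf I_{ij}$ satisfies the triangle inequality.

**Lemma 1.** *Every finite convex combination $\sum_t w_tM(P_t)$ is the matrix $\mathbf I$ of a block-constant system whose values are among the laws $P_t$.*

*Proof.* Put $a_t=(w_1+\dots+w_t)^{1/2}$ and $a_0=0$. Let $\mathbf W(x,y)=P_t$ when $a_{t-1}\le\max\{x,y\}<a_t$. ∎

**Remark 1.** Smoothing a block-constant system with a narrow symmetric mollifier changes $\mathbf I$ arbitrarily little, by bounded convergence. The negative eigenvalues constructed below therefore also occur for the Hölder graphons considered in [1], with a Hölder constant that may depend on $d$.

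## 3 Graphon mutual information matrix of a few graphs

### 3.1 Four and eight layers

**Theorem 1.**

*(a) The matrix $\mathbf I$ is PSD for every system with at most four layers.*

*(b) For every $p\in(0,1/4]$, there is a constant eight-layer system of density $p$ for which $\mathbf I$ is not PSD.*

*Proof.* See Appendix I.A. ∎

Because of Jakobsen's example, part (a) cannot follow from inequalities that hold on all alphabets. The additional ingredient is the following inequality for binary variables:
$$
\sum_{i=1}^3I(X_i;Y)-H(Y)-\sum_{i<j}I(X_i;X_j)\le 2H(X_1\mid Y). \tag{2}
$$

**Corollary 1.** *For $d\le4$ layers of positive graphon entropy, the matrix with entries $\mathbf I_{ij}/(d\sqrt{\mathbf I_{ii}\mathbf I_{jj}})$ is a density matrix, so its von Neumann entropy is defined.*

*Proof.* It has unit trace and is congruent to $\mathbf I$. ∎

### 3.2 The normalized matrix

Section 3.2 of [1] infers from Jakobsen's theorem that $\mathbf I^\rho$ is PSD for three layers. Division by the smaller entropy is not a congruence, and the inference fails. In fact, up to closure, the normalized matrix obeys only the obvious constraints.

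**Theorem 2.** *Let $d\ge2$. The closure of the set of matrices $\mathbf I^{\mathrm N}$ of $d$-layer systems consists of all symmetric matrices with unit diagonal and entries in $[0,1]$. Consequently*
$$
\inf_{\mathbf W}\lambda_{\min}(\mathbf I^{\mathrm N})=1-\sqrt{\lfloor d^2/4\rfloor},
$$
*which is negative for all $d\ge3$.*

*Proof.* See Appendix I.B. ∎

## 4 Graphon mutual information matrix of many graphs

#### Short background on the inertia of metric spaces

On vectors whose entries sum to zero, the quadratic form of $\mathbf I$ equals that of $-D/2$. Gomi [6] studies the inertia of such forms for finite metric spaces, and Kroshnin, Ma and Stepanov [7] study the analogue for squared distances. When the form is PSD, the triangle inequality says that the associated Euclidean points span no obtuse angle. Danzer and Grünbaum [8] showed that $\mathbb R^k$ contains at most $2^k$ such points. Theorem 4 below extends this exponential bound, with a larger base, to indefinite forms with $k$ positive directions.

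### 4.1 Number of negative eigenvalues

Let $n_{\ge}(\mathbf I)$ be the number of nonnegative eigenvalues of $\mathbf I$, counted with multiplicity.

**Theorem 3.** *Let $p\in(0,1)\setminus\{1/2\}$. Put $r=3$ if $\min\{p,1-p\}\le1/4$, and $r=4$ otherwise. For every $d\ge2^r$, there is a block-constant $d$-layer system of density $p$ with*
$$
n_{\ge}(\mathbf I)\le\sum_{j=0}^{r-1}\binom{\lceil\log_2d\rceil}{j}=O(\log^{r-1}d).
$$

*Proof.* See Appendix I.C. ∎

**Theorem 4.** *Every grouped system of size $d\ge2$, and in particular every $d$-layer system, satisfies*
$$
n_{\ge}(\mathbf I)\ge\frac{\log_2d}{900}.
$$

*Proof.* See Appendix I.D. ∎

By Sylvester's law of inertia, both theorems also apply to the normalization in Corollary 1.

### 4.2 Size of the negative eigenvalues

The negative eigenvalues in Theorem 3 may be very small, so one might hope that they can always be discarded at little cost. We measure this cost as follows.

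**Definition 4 (Negativity).** If $\mathbf I\ne0$ has eigenvalues $\lambda_i$, its negativity is
$$
\nu(\mathbf I)=\frac{\sum_{\lambda_i<0}|\lambda_i|}{\operatorname{tr}\mathbf I}=\frac12\Big(\frac{\|\mathbf I\|_*}{\operatorname{tr}\mathbf I}-1\Big).
$$

Every density matrix is at trace-norm distance at least $2\nu(\mathbf I)$ from $\mathbf I/\operatorname{tr}\mathbf I$. For comparison, two density matrices are never more than $2$ apart.

**Theorem 5.**

*(a) Every grouped system of size $d$ with $\mathbf I\neq0$ has $\nu(\mathbf I)\le(\sqrt d-1)/2$.*

*(b) For every $d$-layer system of density $1/2$, the matrix $\mathbf I$ is PSD.*

*(c) For every $p\in(0,1)\setminus\{1/2\}$ and all $d\ge d_0(p)$, there is a constant $d$-layer system of density $p$ with*
$$
\nu(\mathbf I)\ge\sqrt d\,\exp\big(-4\sqrt{\log d}\big).
$$

*Proof.* See Appendix I.E. ∎

Parts (a) and (b) are elementary, and (b) uses the standard power-series argument for PSD kernels (compare [3]). Part (c) shows that the exponent in (a) is optimal and that no other density can replace $1/2$ in (b). Since the system in (c) is constant, the result also holds for $d$ ordinary Bernoulli$(p)$ variables.

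### 4.3 Groups of layers

**Theorem 6.** *Let $d\ge2$, and let $A$ be a symmetric $d\times d$ matrix with unit diagonal and off-diagonal entries in $[0,1/2]$. Then a positive multiple of $A$ is the matrix $\mathbf I$ of a block-constant grouped system. If $A$ is rational, the system can be taken constant. For $d\ge3$, the number $1/2$ cannot be increased.*

*Proof.* See Appendix I.F. ∎

The groups in this construction contain at least exponentially many layers in $d$. Taking $A_{ij}=1-D_{ij}/2$ gives the statement about metrics in the introduction.

**Corollary 2.** *Over grouped systems of size $d$, as $d\to\infty$,*
$$
\min n_{\ge}(\mathbf I)=\Theta(\log d),\qquad \sup\nu(\mathbf I)=\Theta(\sqrt d).
$$
*The same holds over mutual information matrices of $d$ finitely valued random variables.*

*Proof.* Theorems 4 and 5(a) give one direction of each statement. For the other, we apply Theorem 6 to two rational matrices.

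Let $k=\lceil64\log d\rceil$. By Hoeffding's inequality, two independent uniform points of $\{\pm k^{-1/2}\}^k$ have inner product outside $[-1/4,1/4]$ with probability at most $2e^{-k/32}$. A union bound gives $d$ such points whose Gram matrix $G$ has all off-diagonal entries in $[-1/4,1/4]$. Then $A=G+(J-\mathrm{Id})/4$ satisfies the hypothesis of Theorem 6. It has the eigenvalue $-1/4$ with multiplicity at least $d-k-1$.

Next, let $S$ be a Sylvester–Hadamard matrix of order $N\in(d/4,d/2]$. Let $A$ have unit diagonal, a symmetric pair of off-diagonal blocks equal to $(J+S)/4$, and zeros elsewhere. The matrix $S/\sqrt N$ is orthogonal and has nonnegative entry sum. Pairing both blocks with it gives $\|A\|_*\ge N^{3/2}/2\ge d^{3/2}/16$, while $\operatorname{tr}A=d$. ∎

## 5 Numerical examples

Both examples are evaluations of closed formulas, so their negative eigenvalues are not due to estimation error.

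**Example 1 (Two graphs and their union).** Take two independent copies of $G(n,0.01)$, and let the third layer be their union. Then $\mathbf I^{\mathrm N}_{12}=0$ and
$$
\mathbf I^{\mathrm N}_{13}=\mathbf I^{\mathrm N}_{23}=\frac{h(0.0199)-0.99\,h(0.01)}{h(0.01)}\approx0.754 .
$$
The smallest eigenvalue of $\mathbf I^{\mathrm N}$ is about $1-0.754\sqrt2\approx-0.066$. Thus $\mathbf I^\rho$ has no von Neumann entropy, although the matrix in Corollary 1 does.

**Example 2 (Eight layers).** Take four disjoint events of probability $0.24$ and two further disjoint events of probability $0.01$. Assign to each layer the union of one event of each kind. Every row of $\mathbf I$ contains, approximately, $0.56234$ and $0.46724$ once each, and $0.05020$ and $0.08495$ three times each. The sign vector recording which small event is used has eigenvalue
$$
0.56234-0.46724+3(0.05020-0.08495)\approx-0.009 .
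$$

## 6 Conclusion

The guarantee of positive semidefiniteness for the graphon mutual information matrix extends from three layers to four, but not to eight. It passes to the geometric-mean normalization and not to normalization by the smaller entropy. With many layers, the matrix can be far from PSD in both the number and the size of its negative eigenvalues, even when each layer is an Erdős–Rényi graph.

For grouped systems, both extremal orders are determined. For single layers, three questions remain open:

- Is $\mathbf I$ always PSD for five, six or seven layers?
- Where between $\log d$ and $\log^2d$ does the least number of nonnegative eigenvalues lie?
- What is the correct subpolynomial factor in the largest negativity?

# Appendices

## I Proofs

### I.A Proof of Theorem 1

#### Part (a)

Integrals and principal submatrices of PSD matrices are PSD. It therefore suffices to treat the matrix $M$ of four binary random variables.

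*Step 1: an inequality for two bits.* Let $X,Y$ be binary, and let $X'=X+Y \bmod 2$. We claim that
$$
H(X)+H(Y)+H(X')\le2H(X,Y). \tag{3}
$$
Draw a Poisson$(u)$ number of independent copies of $(X,Y)$. For a function $T$ of $(X,Y)$, let $N_u(T)$ be the number of distinct observed values of $T$ minus one, or zero if the sample is empty. Then
$$
\mathbb E N_u(T)=\sum_t\big(1-e^{-u\mathbb P(T=t)}\big)-(1-e^{-u}).
$$
Formula (8) in Appendix II gives $H(T)=\int_0^\infty\mathbb EN_u(T)\,u^{-2}du$. So it is enough to check, for every sample, that
$$
N_u(X)+N_u(Y)+N_u(X')\le2N_u(X,Y).
$$
If $N_u(X,Y)=0$, both sides vanish. If $N_u(X,Y)=1$, both sides equal $2$, because two distinct points of $\mathbb F_2^2$ are separated by exactly two of the three nonzero linear forms. Otherwise the left side is at most $3$ and the right side is at least $4$. This proves (3).

Inequality (3) is equivalent to $I(X;X')\le H(X\mid Y)$. Applying it conditionally on any variable $T$ gives
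$$
I(X;X'\mid T)\le H(X\mid Y,T)\le H(X\mid Y). \tag{4}
$$

*Step 2: proof of (2).* Let $\lambda$ denote the left side of (2), and put $X=X_1$. Then
$$
\lambda=-H(Y\mid X)+\sum_{i=2,3}\big[I(X_i;Y)-I(X_i;X)\big]-I(X_2;X_3).
$$
For $i=2,3$, the chain rule and (4) give
$$
\begin{aligned}
I(X_i;Y)-I(X_i;X)&\le I(X_i;X'\mid X)\\
&=I(X_i;X')+I(X;X'\mid X_i)-I(X;X')\\
&\le I(X_i;X')+H(X\mid Y)-I(X;X').
\end{aligned}
$$
By (1), $I(X_2;X')+I(X_3;X')-I(X_2;X_3)\le H(X')$. Also $H(Y\mid X)=H(X')-I(X;X')$. Combining these facts gives $\lambda\le2H(X\mid Y)-I(X;X')$, which implies (2).

*Step 3: the pentagonal inequalities.* Adjoin a constant variable with index $0$, and let $D$ be the information distance on the five variables. Then $M_{ij}=(D_{0i}+D_{0j}-D_{ij})/2$. This linear map sends the cut pseudometric of a set $S\not\ni0$ to the PSD matrix $\mathbf 1_S\mathbf 1_S^{\mathsf T}$. By Deza's theorem (Appendix II), $M$ is therefore PSD if $D$ satisfies all the pentagonal inequalities.

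Suppose that the triple of a pentagonal inequality consists of the constant, $U_1$ and $U_2$, and that its pair is $V_1,V_2$. The inequality then reads
$$
\sum_{i,j}I(U_i;V_j)\le H(V_1)+H(V_2)+I(U_1;U_2)+I(V_1;V_2).
$$
This always holds. Indeed, with $V=(V_1,V_2)$, inequality (1) gives
$$
\sum_jI(U_i;V_j)\le I(U_i;V)+I(V_1;V_2),\qquad \sum_iI(U_i;V)\le H(V)+I(U_1;U_2),
$$
and $H(V)=H(V_1)+H(V_2)-I(V_1;V_2)$.

If instead the triple is $X_1,X_2,X_3$ and the pair consists of the constant and $Y$, the inequality reads $\lambda\le0$. It remains to treat the case where $\lambda>0$ for some labelling of the four variables.

*Step 4: the case $\lambda>0$.* For $\{i,j,k\}=\{1,2,3\}$, set
$$
a_i=H(X_i\mid Y),\qquad g_i=I(X_j;X_k),\qquad b_i=I(X_i;Y)-g_j-g_k.
$$
By (2) and symmetry, $a_i\ge\lambda/2$. By (1),
$$
b_i-\lambda=H(Y)+I(X_j;X_k)-I(X_j;Y)-I(X_k;Y)\ge0.
$$
Comparing coefficients shows that the quadratic form of $M$ at $(x_1,x_2,x_3,y)$ equals
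$$
\sum_{i=1}^3\Big[a_ix_i^2+b_i(x_i+y)^2+g_i(x_j+x_k+y)^2\Big]-\lambda y^2 .
$$
Since $\tfrac12x^2+(x+y)^2\ge\tfrac13y^2$, each bracket is at least $\lambda y^2/3$. The form is therefore nonnegative. ∎

#### Part (b)

For $p<1/2$, the indicators of two events of probability $p$ whose intersection has probability $t$ have mutual information
$$
\psi(t)=2h(p)-\eta(t)-2\eta(p-t)-\eta(1-2p+t). \tag{5}
$$
This function is smooth on $(0,p)$. As $b\downarrow0$,
$$
\psi(p)-\psi(p-b)=2\eta(b)+O(b),\qquad \psi(b)-\psi(0)=-\eta(b)+O(b). \tag{6}
$$
Part (b) follows from the case $r=3$ of the next lemma, since the number $\theta$ in it is an eigenvalue of the mutual information matrix.

**Lemma 2.** *Let $p$ and $r$ be as in Theorem 3. There are Bernoulli$(p)$ variables $(X_z)_{z\in\mathbb F_2^r}$ and a function $f$ such that $I(X_z;X_{z'})=f(z+z')$ and*
$$
\theta:=\sum_z(-1)^{z_r}f(z)<0.
$$

*Proof.* Complementing all variables preserves mutual information, so assume $p<1/2$.

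For $p\le1/4$, take disjoint events $E_u$ ($u\in\mathbb F_2^2$) of probability $p-b$ and $C_s$ ($s\in\mathbb F_2$) of probability $b$. Let $X_{(u,s)}$ indicate $E_u\cup C_s$. Intersection probabilities depend only on the sum of the indices, and (6) gives
$$
\theta=[\psi(p)-\psi(p-b)]+3[\psi(b)-\psi(0)]=-\eta(b)+O(b).
$$

For $1/4<p<1/2$, put $a=(1-2p)/6<p$. Take disjoint events $Z_v$, $E_{v,u}$ and $C_s$ of probabilities $p-a-b$, $a$ and $b$, where $v,s\in\mathbb F_2$ and $u\in\mathbb F_2^2$. Their total probability is $2p+6a=1$. Let $X_{(v,u,s)}$ indicate $Z_v\cup E_{v,u}\cup C_s$. Again the intersection probabilities depend only on the sum of the indices, and
$$
\begin{aligned}
\theta&=[\psi(p)-\psi(p-b)]+3[\psi(p-a)-\psi(p-a-b)]+4[\psi(b)-\psi(0)]\\
&=-2\eta(b)+O(b).
\end{aligned}
$$
In both cases $\theta<0$ for small $b$, because $\eta(b)/b\to\infty$. ∎

### I.B Proof of Theorem 2

Every $\mathbf I^{\mathrm N}$ is symmetric, with unit diagonal and entries in $[0,1]$. Conversely, let $A$ be such a matrix.

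For $S\subseteq[d]$, consider the law under which the coordinates in $S$ equal one common fair bit and all others vanish. Its mutual information matrix is $(\log2)\mathbf 1_S\mathbf 1_S^{\mathsf T}$. Let $S_l$ be the random subset of $\{l,\dots,d\}$ that contains each $j\ge l$ independently with probability $A_{lj}$. By Lemma 1, a positive multiple of
$$
K=\sum_{l=1}^d\varepsilon^{d-l}\,\mathbb E\big[\mathbf 1_{S_l}\mathbf 1_{S_l}^{\mathsf T}\big]
$$
is the matrix $\mathbf I$ of a $d$-layer system. For $i\le j$, the terms with $l>i$ contribute nothing to $K_{ij}$, so $K_{ij}=\varepsilon^{d-i}(A_{ij}+O(\varepsilon))$. Hence $\mathbf I^{\mathrm N}\to A$ as $\varepsilon\to0$.

If a unit vector $x$ has $a$ positive and $b$ negative entries, the Cauchy–Schwarz inequality gives
$$
x^{\mathsf T}Ax\ge1-2\|x_+\|_1\|x_-\|_1\ge1-\sqrt{ab}\ge1-\sqrt{\lfloor d^2/4\rfloor}.
$$
The last value is an eigenvalue of $A$ when $A-\mathrm{Id}$ is the adjacency matrix of the complete bipartite graph with parts of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. ∎

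### I.C Proof of Theorem 3

Let $k=\lceil\log_2d\rceil\ge r$. We first construct $2^k$ layers, indexed by $x\in\mathbb F_2^k$.

For each $S\subseteq[k]$ with $|S|\ge r$, choose distinct $i_1,\dots,i_{r-1}\in S$, and define the surjective linear map
$$
\phi_S(x)=\Big(x_{i_1},\dots,x_{i_{r-1}},\sum_{i\in S}x_i\Big)\in\mathbb F_2^r .
$$
Let $P_S$ be the law of $(X_{\phi_S(x)})_{x\in\mathbb F_2^k}$, with the variables of Lemma 2. All its marginals are Bernoulli$(p)$, and $M(P_S)_{xy}=f(\phi_S(x+y))$.

The characters $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$, $T\subseteq[k]$, form a common eigenbasis of these matrices. The eigenvalue of $M(P_S)$ at $\chi_T$ is
$$
\mu_S(T)=\sum_xf(\phi_S(x))\chi_T(x).
$$
If $T\not\subseteq S$, flipping a coordinate in $T\setminus S$ shows that $\mu_S(T)=0$. Every fibre of $\phi_S$ has $2^{k-r}$ points, so $\mu_S(S)=2^{k-r}\theta$.

By Lemma 1, a positive multiple of $\sum_{|S|\ge r}\varepsilon^{|S|}M(P_S)$ is the matrix $\mathbf I$ of a block-constant system of density $p$. For $|T|\ge r$, the eigenvalue of this sum at $\chi_T$ is
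$$
\sum_{S\supseteq T}\varepsilon^{|S|}\mu_S(T)=\varepsilon^{|T|}\big(2^{k-r}\theta+O_k(\varepsilon)\big).
$$
For small $\varepsilon$, all these eigenvalues are negative. The matrix is then negative definite on a subspace of codimension $\sum_{j<r}\binom kj$.

Finally, keep any $d$ of the layers. Intersecting this subspace with the corresponding coordinate space does not increase its codimension, which proves the bound. ∎

### I.D Proof of Theorem 4

Let $k=n_{\ge}(\mathbf I)$. For small $\varepsilon>0$, the matrix $K=\mathbf I+\varepsilon\,\mathrm{Id}$ has exactly $k$ positive eigenvalues. In this proof we write $D_{ij}=K_{ii}+K_{jj}-2K_{ij}$. This is a metric on $[d]$, with positive distances between distinct points.

Put $B(u,v)=u^{\mathsf T}Kv$ and $q(u)=B(u,u)$. For the standard basis vectors we have $q(e_a-e_b)=D_{ab}$, and the triangle inequality gives
$$
|B(e_a-e_b,e_{a'}-e_{b'})|=\tfrac12|D_{ab'}-D_{aa'}+D_{ba'}-D_{bb'}|\le D_{a'b'}. \tag{7}
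$$
The distances may lie on many scales. We combine the scales into one large set of vectors whose differences have comparable values of $q$, and then apply Lemma 3 of Appendix II.

*Step 1: nets.* Let $S_0=[d]$, let $\Delta_0$ be its diameter, and put $\Delta_s=4^{-s}\Delta_0$. Given $S_s$ of diameter at most $\Delta_s$, choose a maximal subset $T_s\subseteq S_s$ whose mutual distances exceed $\Delta_s/8$. The closed balls in $S_s$ of radius $\Delta_s/8$ about the points of $T_s$ cover $S_s$. Let $S_{s+1}$ be one of these balls with the most points. Its diameter is at most $\Delta_{s+1}$, and $|S_{s+1}|\ge|S_s|/|T_s|$.

Some $S_m$ is a single point, so $\prod_{s<m}|T_s|\ge d$. Put $w_s=\lfloor\log_2|T_s|\rfloor\ge\frac12\log_2|T_s|$. Some residue class $R\subseteq\{0,\dots,m-1\}$ modulo $8$ then satisfies
$$
L:=\sum_{s\in R}w_s\ge\frac{\log_2d}{16}.
$$

*Step 2: a code across scales.* Fix injections $t_s:\{0,1\}^{w_s}\to T_s$. For a word $z=(z_s)_{s\in R}\in\{0,1\}^L$, split into blocks of lengths $w_s$, set
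$$
v(z)=\sum_{s\in R}\sqrt{w_s/\Delta_s}\;e_{t_s(z_s)} .
$$
By Hoeffding's inequality, a Hamming ball of radius $L/4$ contains at most a fraction $e^{-L/8}$ of all words. The Gilbert–Varshamov greedy choice therefore gives a code of size at least $e^{L/8}$ and minimum distance at least $L/4$.

*Step 3: comparable values of $q$.* Take distinct codewords $z,z'$ and expand $q(v(z)-v(z'))$ over pairs of scales. The diagonal terms sum to
$$
\sum_{s\in R}\frac{w_s}{\Delta_s}D_{t_s(z_s),t_s(z'_s)}.
$$
This is at most $L$, and at least $\frac18\sum_{s:\,z_s\ne z'_s}w_s\ge L/32$.

By (7), the term for scales $s\ne s'$ is at most $\sqrt{w_sw_{s'}}\,2^{-|s-s'|}$ in absolute value. Since $\sqrt{w_sw_{s'}}\le(w_s+w_{s'})/2$, these terms total at most
$$
2L\sum_{j\ge1}2^{-8j}=\frac{2L}{255}<\frac L{64}.
$$
Hence $L/64\le q(v(z)-v(z'))\le2L$.

Lemma 3 with $\Phi=128$ now gives $e^{L/8}\le769^k$. Therefore
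$$
k\ge\frac{\log_2d}{128\log769}\ge\frac{\log_2d}{900}. \qquad ∎
$$

### I.E Proof of Theorem 5

**(a)** Since $\mathbf I_{ij}^2\le\mathbf I_{ii}\mathbf I_{jj}$, the Frobenius norm of $\mathbf I$ is at most its trace. Thus $\|\mathbf I\|_*\le\sqrt d\operatorname{tr}\mathbf I$.

**(b)** Two fair bits with correlation $c\in[-1,1]$ have mutual information
$$
\tfrac12\big[(1+c)\log(1+c)+(1-c)\log(1-c)\big]=\sum_{m\ge1}\frac{c^{2m}}{2m(2m-1)}.
$$
Entrywise integer powers of a correlation matrix are PSD by the Schur product theorem. Hence each $M(\mathbf W(x,y))$ is PSD, and so is their integral.

**(c)** We pair an off-diagonal block of $\mathbf I$ with a tensor power of a Hadamard matrix, in the spirit of discrepancy arguments in communication complexity [10]. By complementation, assume $p<1/2$. Put $\kappa=\min\{p,1-2p\}$.

*Parameters.* Let $\ell=\log_2(d/2)$, let $s$ be the least even integer with $s\ge\sqrt\ell$, and let $k=\lfloor\ell/s\rfloor$. For large $d$ we have $1\le k\le s$. Put
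$$
N=2^{ks},\qquad N'=(2^k-1)^s,\qquad\tau=\frac{\kappa}{s2^k}.
$$
Then $2^{-s}d/2\le N\le d/2$ and $2^{-s}N\le N'\le N$.

*Events.* In $[0,1]$ with Lebesgue measure, choose disjoint intervals $Z_1,Z_2$ of length $p$ and $C_{j,u}$ of length $\tau$, for $j\in[s]$ and $u\in\mathbb F_2^k$. Their total length is $2p+\kappa\le1$. For $x\in(\mathbb F_2^k\setminus\{0\})^s$ and $y\in(\mathbb F_2^k)^s$, define
$$
A_x=Z_{1,x}\cup\bigcup_jC_{j,x_j},\qquad B_y=Z_{2,y}\cup\bigcup_{j,u:\ \langle u,y_j\rangle=1}C_{j,u}.
$$
Here $Z_{1,x}\subseteq Z_1$ and $Z_{2,y}\subseteq Z_2$ are chosen so that each event has probability $p$. This is possible because $\kappa\le p$.

Use the indicators of these $N'+N\le d$ events as the layers of a constant system, repeating some to reach $d$ layers. With $\psi$ as in (5), the entry of $\mathbf I$ for the pair $A_x,B_y$ is $\psi(\tau m(x,y))$, where
$$
m(x,y)=|\{j:\langle x_j,y_j\rangle=1\}|.
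$$

*The trace norm.* The matrix $U_{xy}=N^{-1/2}(-1)^{m(x,y)}$ has orthonormal rows, since they are distinct normalized characters of $\mathbb F_2^{ks}$. For fixed $x$ and uniform $y$, the count $m(x,y)$ is Binomial$(s,1/2)$. Duality of the trace and operator norms gives
$$
\|\mathbf I\|_*\ge\sum_{x,y}U_{xy}\,\psi(\tau m(x,y))=N'\sqrt N\,2^{-s}\sum_{m=0}^s(-1)^m\binom sm\psi(m\tau).
$$
As $s$ is even, the last sum is the $s$th forward difference of $\psi$ at $0$ with step $\tau$.

The terms $-2\eta(p-t)$ and $-\eta(1-2p+t)$ of (5) have positive $s$th derivative on $[0,s\tau]\subset[0,p)$. They therefore contribute nonnegatively. The difference annihilates affine functions, so by (8) the term $-\eta(t)$ contributes
$$
\int_0^\infty\frac{(1-e^{-u\tau})^s}{u^2}\,du=\tau\int_0^\infty\frac{(1-e^{-v})^s}{v^2}\,dv\ge\frac{\tau}{2s}.
$$
The inequality uses $(1-e^{-v})^s\ge1-se^{-s}\ge1/2$ for $v\ge s$.

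Since $\operatorname{tr}\mathbf I=d\,h(p)\le d$, we obtain
$$
\frac{\|\mathbf I\|_*}{\operatorname{tr}\mathbf I}\ge\frac{\kappa N^{3/2}2^{-2s-k}}{2s^2d}\ge\frac{\kappa\sqrt d}{6s^2}\,2^{-9s/2}.
$$
Finally, $s\le\sqrt{\log_2d}+2$ and $\frac92\sqrt{\log2}<4$. The stated bound follows for all large $d$. ∎

### I.F Proof of Theorem 6

We use two standard tools: Jordan–Wigner involutions with a prescribed commutation pattern, and the passage from subspaces to random variables [11]. The idea that a very large alphabet can encode an arbitrary pairwise pattern at constant rate comes from conditional disclosure of secrets [12].

First let $A=\mathrm{Id}+\frac12\Gamma$, where $\Gamma$ is the adjacency matrix of a graph on $[d]$. Let $V$ be the vector space over $\mathbb F_3$ with basis $(b_z)_{z\in\mathbb F_2^d}$, and define linear maps by
$$
R_ib_z=(-1)^{\sum_{j<i}(1-\Gamma_{ij})z_j}\,b_{z+e_i}.
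$$
The sign depends only on $z_1,\dots,z_{i-1}$, so $R_i$ is an involution. For $j<i$, flipping $z_j$ changes the sign exactly when $\Gamma_{ij}=0$. Thus $R_i$ and $R_j$ commute if $\Gamma_{ij}=1$, and anticommute otherwise.

Let $V_i$ be the fixed space of $R_i$. Each pair $\{b_z,b_{z+e_i}\}$ contributes one dimension to it, so $\dim V_i=2^{d-1}$. For $i\neq j$ there are two cases.

- If $\Gamma_{ij}=0$, any $v\in V_i\cap V_j$ satisfies $v=R_iR_jv=-R_jR_iv=-v$. Hence $V_i\cap V_j=\{0\}$.
- If $\Gamma_{ij}=1$, then $V$ is a direct sum of $2^{d-2}$ subspaces with bases $b_z,R_ib_z,R_jb_z,R_iR_jb_z$. The group generated by $R_i$ and $R_j$ permutes each of these bases transitively. Hence $\dim(V_i\cap V_j)=2^{d-2}$.

Choose a uniformly random linear functional on $V$, and let $X_i$ be its restriction to $V_i$. Then $H(X_i)=\dim V_i\cdot\log3$ and $H(X_i,X_j)=\dim(V_i+V_j)\log3$. It follows that
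$$
I(X_i;X_j)=\dim(V_i\cap V_j)\log3=(2^{d-1}\log3)A_{ij}.
$$

A general $A$ is a convex combination of matrices $\mathrm{Id}+\frac12\Gamma$, so Lemma 1 applies. If $A$ is rational, the weights can be chosen rational. Clear their denominators, take the corresponding numbers of independent copies of the families above, and concatenate them coordinate by coordinate. Mutual informations add, so this single law realizes a multiple of $A$.

Finally, (1) forces $A_{12}+A_{13}\le1+A_{23}$. This excludes $A_{12}=A_{13}>1/2$ with $A_{23}=0$. ∎

## II Background and Auxiliary Results

### An integral formula

For $t\ge0$,
$$
\eta(t)=\int_0^\infty\frac{1-e^{-ut}-t(1-e^{-u})}{u^2}\,du. \tag{8}
$$
This classical formula holds because both sides are continuous, vanish at $0$ and $1$, and have second derivative $-1/t$ for $t>0$.

### Metrics on five points

The *cut pseudometric* of a set $S$ gives distance $1$ to pairs with exactly one point in $S$, and distance $0$ to all other pairs. For a partition of five points into a triple $\{a,b,c\}$ and a pair $\{u,v\}$, the *pentagonal inequality* is
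$$
D_{ab}+D_{ac}+D_{bc}+D_{uv}\le\sum_{i\in\{a,b,c\}}(D_{iu}+D_{iv}).
$$

**Deza's theorem** (see [9, Section 30.6]). *A pseudometric on five points is a nonnegative combination of cut pseudometrics if and only if it satisfies all ten pentagonal inequalities.*

### Packing with an indefinite quadratic form

The next lemma adapts the volume argument of Danzer and Grünbaum [8].

**Lemma 3.** *Let $q$ be a quadratic form on $\mathbb R^d$ with exactly $k$ positive eigenvalues. Let $\Delta>0$ and $\Phi\ge1$. If a finite set $\mathcal P\subset\mathbb R^d$ satisfies $\Delta/\Phi\le q(u-v)\le\Delta$ for all distinct $u,v\in\mathcal P$, then $|\mathcal P|\le(1+6\Phi)^k$.*

*Proof.* Assume $|\mathcal P|\ge2$. Let $B$ be the bilinear form of $q$, and let $C$ be the convex hull of $\mathcal P-\mathcal P$, a centrally symmetric set. The identity
$$
2B(u-v,u'-v')=q(u-v')+q(v-u')-q(u-u')-q(v-v')
$$
and bilinearity show that $|B|\le\Delta$ on $C\times C$.

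Let $\pi$ be the orthogonal projection onto the span of the eigenvectors with positive eigenvalue, so that $q\le0$ on $\ker\pi$. Put $\delta=1/(3\Phi)$. For distinct $u,v\in\mathcal P$ and any $w\in C$,
$$
q(u-v-\delta w)\ge\Delta\big(1/\Phi-2\delta-\delta^2\big)>0.
$$
Hence $\pi(u-v)\notin\delta\,\pi(C)$.

Fix $u_0\in\mathcal P$. The sets $\pi(u-u_0)+\frac\delta2\pi(C)$, for $u\in\mathcal P$, are then pairwise disjoint, and all lie in $(1+\frac\delta2)\pi(C)$. Compare volumes in the span of $\pi(C)$, which has dimension at most $k$. This gives $|\mathcal P|\le(1+2/\delta)^k=(1+6\Phi)^k$. ∎
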